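\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\J}{\overline J}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\lin}{\mathrm{in}}
\newcommand{\lout}{\mathrm{out}}
\newcommand{\ee}{\mathbf e}

\title{Undecidability of product form and ergodicity\\
for Jackson networks with rerouting in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

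\begin{abstract}
We study open Jackson networks with constant service rates and rational data in a finite Markovian environment which receives no feedback from the queues. The environment degrades the servers, possibly to complete breakdown, and customers are rerouted by randomized skipping. Krenzler, Daduna and Otten showed that Jackson's distribution survives if each acceptance probability equals the degradation factor of its node, so that the utilizations are invariant. We ask what can be said without this equality.

Fix any ergodic network with at least two nodes and any $\varepsilon>0$. We prove that no algorithm decides from the environment whether the stationary queue lengths are independent. This holds even if the utilization of every working node stays within a factor $1\pm\varepsilon$ of its nominal value and every single queue has exactly its nominal geometric distribution.

For ergodicity we give a necessary and sufficient condition, critical cases included, and we classify all routing matrices. For a fixed network and unrestricted acceptance probabilities, ergodicity is decidable if no customer can visit three different nodes. Otherwise it is equivalent to the halting problem.

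The main tool is that the transition kernels of an $M/M/1$ queue at two different utilizations, however close, generate a counter with zero test. Our hard instances use complete breakdowns, and the non-ergodic ones among them are exactly critical.
\end{abstract}

\tableofcontents

\section{Introduction}

An open exponential network is ergodic exactly when all utilizations are below one, and then its stationary queue lengths are independent and geometric \cite{Jackson}. Most applications of these networks rest on the two facts. Real servers slow down and fail, so one would like to know when the two facts survive in a random environment.

A single queue in a finite Markovian environment is covered by matrix-geometric theory \cite{Neuts}. Environments which react to the queue are treated in \cite{OKDK}. For two queues, the drift conditions of Ozawa \cite{Ozawa} settle ergodicity outside the critical cases. For networks, Zhu \cite{Zhu} and Economou \cite{Economou} obtained product forms when the utilizations are the same in all states of the environment. Sauer and Daduna \cite{SD} obtained them for networks with breakdowns and rerouting.

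Krenzler, Daduna and Otten \cite{KDO} found a mechanism which produces invariant utilizations for every routing matrix. If the server at node $j$ is degraded by a factor $\gamma_j$, an arriving customer is accepted with probability $\alpha_j=\gamma_j$ and otherwise skips the node. The queue lengths then keep Jackson's distribution and are independent of the environment.

A controller which reacts late, or has to estimate $\gamma_j$, will not achieve $\alpha_j=\gamma_j$. Moreover, invariant utilizations are not necessary for Jackson's distribution (Example \ref{ex:geometric}). It is therefore natural to seek a description of \emph{all} skipping schemes which retain Jackson's distribution, and of all which retain ergodicity. We determine how far this is possible. We fix an ergodic network with constant service rates and rational data. The input is a finite autonomous Markovian environment with rational data, whose states prescribe $\alpha$ and $\gamma$. These states may include the memory of a controller.

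\medskip
{\bf (I)} For every network with at least two nodes, it is undecidable whether the stationary queue length distribution is of product form (Theorem \ref{thm:pf}). This remains so if $|\alpha_j-\gamma_j|\le\varepsilon\gamma_j$ in all states, for any fixed $\varepsilon>0$. The environments which yield a product form cannot even be enumerated. So no effective list of checkable sufficient conditions can cover all of them.

{\bf (II)} A stronger form of decoupling is rigid. The queue lengths have Jackson's distribution and are independent of the current pair $(\alpha,\gamma)$ if and only if $\alpha=\gamma$ in all states (Proposition \ref{prop:rigid}). For autonomous environments this is a converse to the theorem of \cite{KDO} which assumes nothing about the hidden part of the environment. If one asks only for independence of the current set of working nodes, the question is again undecidable.

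{\bf (III)} The system is ergodic if and only if every node has negative drift when it alone is saturated (Theorem \ref{thm:criterion}). This can be decided if no customer can visit three different nodes. For every other routing matrix, ergodicity is equivalent to the halting problem (Theorem \ref{thm:dichotomy}). For each $\varepsilon>0$ there is a tandem of three nodes where it is undecidable even under the restriction in (I), with all working nodes at utilization below one (Corollary \ref{cor:tandem}).

{\bf (IV)} The undecidability proofs use two constructions for Markov chains, given in Section \ref{sect:chains}. Theorem \ref{thm:counter} builds a counter with zero test from linear combinations of products of four $M/M/1$ kernels. The value of the counter is stored in a signed perturbation of the queue length \emph{distribution}. Proposition \ref{prop:signs} realizes such linear combinations in an environment which never looks at the queues.

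\medskip
The closest earlier results are due to Gamarnik. He proved undecidability of stability \cite{G02} and of stationary probabilities \cite{G07} for constrained random walks in an orthant, and with Katz of stability for deterministic multiclass priority networks \cite{GK}. Baeumer and Kresin \cite{BK} recently proved undecidability of stationarity for Hawkes processes with inhibition, in unbounded dimension. In these models a trajectory carries out the computation, because the dynamics can branch according to its current state. Here there is one class of customers, the network is fixed, and the dynamics is monotone. The only part which depends on the machine is the environment, and it learns nothing about the queues.

Several of our tools are classical. Replacing signed weights by probabilities goes back to Turakainen \cite{Tur}. Garrabrant and Pak \cite{GP} emulate automata by cancellation in another setting. The passage from a one-sided inverse to a zero test is Jacobson's \cite{Jacobson}. The criterion in (III) uses the construction of Loynes \cite{Loynes} and is in the spirit of the saturation rule of Baccelli and Foss \cite{BF}. The proof of (II) is a relative entropy computation of a standard kind.

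The undecidability results concern exact questions and do not rule out numerical approximation. The number of environment states is unbounded. Our environments switch nodes off completely, which is allowed in \cite{KDO,SD} but not in \cite{Zhu}. We do not know whether complete breakdowns can be avoided.

\medskip\noindent
{\bf Notation and conventions:}
\begin{itemize}
\item $\J=\{1,\dots,J\}$ is the set of nodes and $\J_0=\J\cup\{0\}$, where $0$ is the outside.
\item Measures are summable row vectors, possibly signed or complex. Kernels act on them from the right, so products of kernels are read in the order of time. We write $\langle x,f\rangle=\sum_n x(n)f(n)$ and call $\langle x,1\rangle$ the mass of $x$.
\item For complex $|t|<1$ we put $g_t(n)=(1-t)t^n$, $n\in\N_0$. This measure has mass one, $g_0$ is the point mass at $0$, and $t\mapsto g_t$ is analytic with values in $\ell^1$.
\item Ergodic means irreducible and positive recurrent.
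\end{itemize}

\section{Markov chains with randomized sojourns}\label{sect:chains}

\subsection{Sojourn kernels}

Let $Y$ be a Markov process on a finite set $K$. It stays in $k$ for an exponential time with mean $\tau_k$ and then jumps according to an irreducible stochastic matrix $P$, where loops are allowed. While $Y=k$, a process $X$ on a countable set moves with a bounded generator $Q_k$. The transition matrix of $X$ over one sojourn in $k$ is the \emph{sojourn kernel} $G_k=(I-\tau_kQ_k)^{-1}$.

\begin{lemma}\label{lem:embedded}
If nonnegative measures $x_k$, not all zero, satisfy
\begin{equation}\label{eq:embedded}
x_l=\sum_{k\in K}P(k,l)\,x_kG_l,\qquad l\in K,
\end{equation}
then $(n,k)\mapsto\tau_kx_k(n)$ is proportional to a stationary distribution of $(X,Y)$.
\end{lemma}
\begin{proof}
Multiplication by $I-\tau_lQ_l$ gives $\tau_lx_lQ_l-x_l+\sum_kP(k,l)x_k=0$. These are the global balance equations.
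\end{proof}

\subsection{Randomization with signs}

Let $\Sigma$ be a finite alphabet. Each letter $\sigma$ has a stochastic matrix $G_\sigma$ and a rational probability $p_\sigma>0$, with $\sum_\sigma p_\sigma=1$. We assume that a probability measure $\xi$ satisfies
\begin{equation}\label{eq:average}
\sum_{\sigma\in\Sigma}p_\sigma\,\xi G_\sigma=\xi .
\end{equation}
For a word $w=w_1\cdots w_m$ put $G_w=G_{w_1}\cdots G_{w_m}$ and $p_w=p_{w_1}\cdots p_{w_m}$.

A \emph{signed program} consists of a finite set $\mathcal L$ of labels, two distinct labels $\lin$ and $\lout$, a length $m\geq1$, and rational numbers $c(\ell,w,\ell')$ for $\ell,\ell'\in\mathcal L$, $w\in\Sigma^m$, which vanish for $\ell'=\lin$. It defines a block matrix $B$ with blocks
\[
B(\ell,\ell')=\sum_{w\in\Sigma^m}c(\ell,w,\ell')\,G_w .
\]

\begin{prop}\label{prop:signs}
From a signed program one can compute a rational $\kappa>0$, an irreducible rational stochastic matrix $P$ on a finite set $K$, and maps $\sigma:K\to\Sigma$ and $h:K\to\{-1,0,1\}$ with the following properties. Equation \eqref{eq:embedded} with $G_k=G_{\sigma(k)}$ has a nonnegative solution such that
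\begin{align}
\sum_{k:\,\sigma(k)=\sigma}x_k&=m\,p_\sigma\,\xi G_\sigma,\qquad\sigma\in\Sigma,\label{eq:unsigned}\\
\Delta:=\sum_{k\in K}h(k)x_k&=\frac12\sum_{t\ge1}\kappa^t\,\xi B^t(\lin,\lout).\label{eq:signed}
\end{align}
If $h(k)\ne0$, then $\sigma(k)$ is the last letter of a word $w$ with $c(\ell,w,\lout)\neq0$ for some $\ell$.
\end{prop}

\begin{proof}
Add a label $\dagger$ whose coefficients are all zero. Choose $\kappa$ so that $\kappa\sum_{\ell'}|c(\ell,w,\ell')|\le p_w/2$ for all $\ell$ and $w$. The chain $P$ works in rounds and keeps a register $(\ell,s)$ with a sign $s=\pm1$. At the start of a round it draws $w\in\Sigma^m$ with probability $p_w$, independently of the past. It then replaces the register by
\[
\begin{array}{ll}
(\lin,+1)&\text{with probability }1/2,\\[2pt]
\bigl(\ell',\,s\cdot\operatorname{sgn}c(\ell,w,\ell')\bigr)&\text{with probability }\kappa|c(\ell,w,\ell')|/p_w,\\[2pt]
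(\dagger,+1)&\text{with the remaining probability.}
\end{array}
\]
With the new register $(\ell',s')$ it passes through the states $k=(w,i,\ell',s')$, $i=1,\dots,m$. We put $\sigma(k)=w_i$, and $h(k)=s'$ if $i=m$ and $\ell'=\lout$, and $h(k)=0$ otherwise. Every state leads to all states with register $(\lin,+1)$. Hence the states which can be reached from these form an irreducible class $K$. The last assertion is now clear.

Start with register $(\lin,+1)$ and $X\sim\xi$, and move $X$ by $G_{\sigma(k)}$ in state $k$. The letters are independent, so $X\sim\xi$ after every letter by \eqref{eq:average}. The joint laws of $X$ and the register at the ends of the rounds are therefore tight. A limit point of their Ces\`aro means is stationary and has $X$-marginal $\xi$.

Run one round from this law. Let $x_k(n)$ be the probability that the round visits $k$ and that $X=n$ on leaving $k$. Stationarity gives \eqref{eq:embedded}. Each of the $m$ positions contributes $p_\sigma\xi G_\sigma$ to \eqref{eq:unsigned}.

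Put $y_\ell=\sum_{w,s}s\,x_{(w,m,\ell,s)}$, so that $\Delta=y_{\lout}$. The choice of $(\lin,+1)$ is independent of the word and of the past, which gives $y_{\lin}=\xi/2$. For the other $\ell'\in\mathcal L$,
\[
y_{\ell'}=\sum_{\ell,w}p_w\,\frac{\kappa\,c(\ell,w,\ell')}{p_w}\,y_\ell G_w=\kappa\sum_{\ell\in\mathcal L} y_\ell B(\ell,\ell').
\]
The operator $\kappa B$ has $\ell^1$-norm at most $1/2$, so iteration yields \eqref{eq:signed}.
\end{proof}

\subsection{The single server queue as a counter}

\subsubsection{Sojourn kernels of the queue}

For $a,b\in(0,1)$ let $L$ be the generator of the $M/M/1$ queue with
\[
\text{arrival rate }\frac a{(1-a)(1-b)}\quad\text{and service rate }\frac b{(1-a)(1-b)} .
\]
Put $G_{a,b}=(I-L)^{-1}$. We call $a/b$ the utilization of this kernel. Define
\[
\phi_{a,b}(t)=\frac{(1-a)(1-b)\,t}{(t-a)(1-bt)} .
\]
Then $\phi_{a,b}(1)=1$ and
\begin{equation}\label{eq:theta}
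1-\frac1{\phi_{a,b}(t)}=\frac{(1-t)(a-bt)}{(1-a)(1-b)\,t}.
\end{equation}
We use repeatedly the following observation. A rational function which vanishes at $0$ and at $\infty$, and whose only possible poles are simple ones at $a$ and $1/b$, is a multiple of $\phi_{a,b}$.

\begin{lemma}\label{lem:kernels}
\begin{enumerate}
\item[(a)] For $|t|<1$, $t\neq a$,
\begin{equation}\label{eq:geo}
g_tG_{a,b}=g_a+\phi_{a,b}(t)\,(g_t-g_a).
\end{equation}
Moreover $G_{a,b}(n,0)=(1-a)b^n$.
\item[(b)] Let $a\ne a'$ and $b\ne b'$ be rationals in $(0,1)$ with $a/b\ne a'/b'$. Then
\begin{equation}\label{eq:exchange}
G_{a',b'}G_{a,b}=\beta_1G_{a',b'}+\beta_2G_{a,b}+\beta_3G_{a,b'}
\end{equation}
with rational coefficients and $\beta_3\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi=\phi_{a,b}$.

(a) Let $t\neq0$. For $n\ge1$ the ratio $(g_tL)(n)/g_t(n)$ equals \eqref{eq:theta}. Since $g_tL$ has mass zero, $g_tL=(1-1/\phi(t))(g_t-g_0)$. Thus
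\[
g_t(I-L)=g_0+(g_t-g_0)/\phi(t).
\]
At $t=a$ this says $g_0G_{a,b}=g_a$, which is \eqref{eq:geo} for $t=0$. Multiplying the display by $G_{a,b}$ now gives \eqref{eq:geo} for the other $t$. The value of \eqref{eq:geo} at $n=0$ is $(1-a)(1-t)/(1-bt)$. Divide by $1-t$ and compare powers of $t$ to obtain $G_{a,b}(n,0)$.

(b) Put $\tilde\phi=\phi_{a',b'}$, $\beta_1=\phi(a')\neq0$ and $\beta_2=\tilde\phi(1/b)\neq0$. The function $\phi\tilde\phi-\beta_1\tilde\phi-\beta_2\phi$ has no pole at $a'$ or $1/b$. So it equals $\beta_3\phi_{a,b'}$, and $t=1$ gives $\beta_3=1-\beta_1-\beta_2$.

By (a), for $t\ne a,a'$ both sides of \eqref{eq:exchange} map $g_t$ to a combination of $g_t,g_{a'},g_a$ of mass one. On both sides the coefficient of $g_t$ is $\phi(t)\tilde\phi(t)$ and that of $g_{a'}$ is $\beta_1(1-\tilde\phi(t))$. The two images are therefore equal, and comparing powers of $t$ proves \eqref{eq:exchange}.

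If $\beta_3=0$, division by $\phi\tilde\phi$ gives $\beta_1(1-1/\phi)+\beta_2(1-1/\tilde\phi)=0$. By \eqref{eq:theta}, $a-bt$ and $a'-b't$ are then proportional, which was excluded.
\end{proof}

\begin{ex}\label{ex:geometric}
At the points of a Poisson process of rate one, redraw the arrival and service rates of an $M/M/1$ queue. Choose $(4/3,\,4)$ with probability $1/3$ and $(1/2,\,2/3)$ with probability $2/3$. The sojourn kernels are $G_{1/4,3/4}$ and $G_{1/4,1/3}$. Their functions $\phi$ take the values $3/5$ and $6/5$ at $t=1/2$, with mean one. By \eqref{eq:geo} and Lemma \ref{lem:embedded} the stationary queue length distribution is exactly $g_{1/2}$, although the utilization switches between $1/3$ and $3/4$.
\end{ex}

\subsubsection{Increment, decrement and zero test}

\begin{theorem}\label{thm:counter}
{\sc [Two utilizations generate a counter]}
Let $0<\rho_-<\rho<\rho_+<1$ be rational. There are four kernels $G_{\cdot,\cdot}$ with rational parameters and utilizations in $\{\rho_-,\rho_+\}$ such that the following holds.
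\begin{enumerate}
\item[(a)] A convex combination of the four kernels with positive rational weights fixes $g_\rho$.
\item[(b)] There are noncommutative polynomials $\Start,\Inc,\Dec,\Zero$ in the four kernels, with rational coefficients, and real measures $e_0,e_1,\dots$ of mass zero, such that with $e_{-1}:=0$
\[
g_\rho\,\Start=e_0,\qquad e_n\Inc=e_{n+1},\qquad e_n\Dec=e_{n-1},\qquad e_n\Zero=1_{[n=0]}\,e_0\qquad(n\ge0).
\]
\item[(c)] For some $a\in(0,1)$ and $C>0$,
\begin{equation}\label{eq:e0}
\sum_{n\geq0}e_0(n)z^n=\frac{C\,(1-z)}{(1-az)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a rational $a\in(0,\rho_-)$ and put
\[
b_1=a/\rho_-,\qquad b_2=a/\rho_+,\qquad b_0=ab_1b_2,\qquad a'=\rho_-b_0 .
\]
Then $a'<a$ and $b_0<b_2<b_1<1$. The four kernels are $G_{\hat a,\hat a/\rho_\pm}$ with $\hat a\in\{a,a'\}$.

(a) Fix $\hat a$ and let $\phi_\pm=\phi_{\hat a,\hat a/\rho_\pm}(\rho)$. These numbers are positive because $\rho>\hat a$, and \eqref{eq:theta} shows $\phi_-<1<\phi_+$. Give the two kernels the weights for which the mean of $\phi_\pm$ is one. By \eqref{eq:geo} this mixture fixes $g_\rho$. Now average over $\hat a$.

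(b) Let $\mathcal A$ be the rational algebra with unit generated by the four kernels. It contains $G_{a,b_1}$, $G_{a,b_2}$ and $G_{a',b_0}$. The last two have different utilizations, so $G_{a,b_0}\in\mathcal A$ by Lemma \ref{lem:kernels}(b). Consider
\[
\psi(t)=\frac{(1-t/a)(1-b_0t)}{(1-b_1t)(1-b_2t)} .
\]
Its only zero in the unit disc is $a$, and $\psi'(a)<0$. By the choice of $b_0$ we have $\psi(0)=\psi(\infty)=1$. Hence there are rational $c_0,c_1,c_2$ with
\[
1/\psi=1+c_0\phi_{a,b_0},\qquad \psi=1+c_1\phi_{a,b_1}+c_2\phi_{a,b_2}.
\]
The first identity follows from the observation before Lemma \ref{lem:kernels}. For the second, choose $c_1$ to remove the pole at $1/b_1$ and apply the observation to $\psi-1-c_1\phi_{a,b_1}$. Define
\[
\Inc=I+c_0G_{a,b_0},\qquad \Dec=I+c_1G_{a,b_1}+c_2G_{a,b_2},\qquad \Zero=I-\Dec\,\Inc .
\]

Put $v_t=g_t-g_a$. Since $\psi$ is a local coordinate at $a$, there is an expansion
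\begin{equation}\label{eq:expansion}
v_t=\sum_{n\ge0}\psi(t)^{n+1}e_n
\end{equation}
which converges in $\ell^1$ for $t$ near $a$. It defines the $e_n$. They are real and have mass zero.

By \eqref{eq:geo}, $v_tG_{a,b_i}-\phi_{a,b_i}(t)v_t$ does not depend on $t$. So neither $v_t\Dec-\psi(t)v_t$ nor $v_t\Inc-v_t/\psi(t)$ depends on $t$. As $t\to a$ we have $v_t\to0$ and $v_t/\psi(t)\to e_0$. Therefore, for all $|t|<1$, $t\neq a$,
\begin{equation}\label{eq:eigen}
v_t\Dec=\psi(t)\,v_t,\qquad v_t\Inc=v_t/\psi(t)-e_0,\qquad v_t\Zero=\psi(t)\,e_0 ,
\end{equation}
where the third identity follows from the first two. Inserting \eqref{eq:expansion} and comparing powers of $\psi$ gives the action of the three operators on $e_n$.

Finally, $g_\rho(G_{a,b_1}-I)=(\phi_{a,b_1}(\rho)-1)v_\rho$. The factor is not zero, and $\psi(\rho)\neq0$. By \eqref{eq:eigen} we may take
\[
\Start=\frac{(G_{a,b_1}-I)\,\Zero}{(\phi_{a,b_1}(\rho)-1)\,\psi(\rho)} .
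\]

(c) The measure $\psi'(a)e_0$ is the derivative of $g_t$ at $t=a$. The generating function of $g_t$ is $(1-t)/(1-tz)$. This gives \eqref{eq:e0} with $C=-1/\psi'(a)$.
\end{proof}

Remark: Kernels with one common utilization are resolvents of a single generator and hence commute. They cannot produce $e_0\Inc\,\Dec\neq e_0\Dec\,\Inc$. This explains why exact invariance of the utilizations and approximate invariance behave so differently below.

\section{Networks in an autonomous random environment}

\subsection{Jackson networks with randomized skipping}

We fix a Jackson network with total arrival rate $\lambda>0$, constant service rates $\mu_j>0$ and an irreducible routing matrix $r$ on $\J_0$. All data are rational. Let $\eta$ solve $\eta r=\eta$ with $\eta_0=\lambda$. We assume $\rho_j:=\eta_j/\mu_j<1$ for all $j\in\J$. Jackson's distribution is $\xi=g_{\rho_1}\otimes\dots\otimes g_{\rho_J}$.

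A \emph{control} $u=(\alpha,\gamma)$ consists of rational acceptance probabilities $\alpha_j\in[0,1]$ and rational speed factors $\gamma_j\in[0,1]$, $j\in\J$. We put $\alpha_0=1$. A customer who is directed to $j$ stays there with probability $\alpha_j$. Otherwise the customer moves on at once according to $r(j,\cdot)$. The resulting routing matrix is
\[
r^{(\alpha)}=\bigl(I-r\operatorname{diag}(1-\alpha)\bigr)^{-1}r\operatorname{diag}(\alpha),
\]
and it has the invariant measure $(\alpha_j\eta_j:j\in\J_0)$ \cite[Theorem 2.2, Proposition 2.4]{KDO}. Under the generator $Q_u$ on $\N_0^{\J}$, a customer moves from $i$ to $j\neq i$ at rate
\[
q_u(i,j)=\begin{cases}\lambda\,r^{(\alpha)}(0,j),&i=0,\\ \gamma_i\mu_i\,r^{(\alpha)}(i,j),&i\in\J,\end{cases}
\]
provided that $i=0$ or $n_i>0$. Node $j$ is \emph{working} if $\gamma_j>0$, and its utilization is then $\rho_j\alpha_j/\gamma_j$.

\begin{defn}
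An \emph{environment} is an irreducible Markov process $Y$ on a finite set $K$ with rational generator $V$, together with controls $u(k)$, $k\in K$. While $Y=k$, the queue length vector $X$ moves with generator $Q_{u(k)}$. We require that the pairs $(i,j)$ with $q_{u(k)}(i,j)>0$ for some $k$ form a strongly connected graph on $\J_0$, so that $Z=(X,Y)$ is irreducible.

The environment is \emph{$\varepsilon$-matched} if all its controls satisfy $|\alpha_j-\gamma_j|\le\varepsilon\gamma_j$ for $j\in\J$, and \emph{matched} if this holds with $\varepsilon=0$.
\end{defn}

We write $\theta$ for the stationary distribution of $Y$. If $\alpha=\gamma$, then $\xi Q_u=0$ \cite[Theorem 3.2]{KDO}. So in a matched environment $Z$ is ergodic with stationary distribution $\xi\otimes\theta$.

We also need the following result of Neuts \cite[Chapter 6]{Neuts}. Let $Y$ modulate a single $M/M/1$ queue, with nonzero diagonal matrices $\Lambda$ and $M$ of arrival and service rates. The joint process is ergodic if and only if $\theta\Lambda\mathbf1<\theta M\mathbf1$. Its stationary distribution is then
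\begin{equation}\label{eq:neuts}
\pi(n,\cdot)=\theta(I-R)R^n,
\end{equation}
where $R$ is the minimal nonnegative solution of $\Lambda+R(V-\Lambda-M)+R^2M=0$. For rational data, $R$ is defined by a first-order formula over the reals. Hence Tarski's algorithm \cite{Tarski} decides every rational polynomial equation or inequality in the entries of finitely many such matrices.

\subsection{Environments associated with a counter machine}\label{sect:machine}

\begin{lemma}\label{lem:onenode}
Let $j\in\J$, and let $a,b\in(0,1)$ be rational. At all other nodes fix $\gamma_i=0$ and rational $\alpha_i<1$. For every sufficiently large rational $\tau$ there are rational $\alpha_j,\gamma_j\in(0,1)$ such that a sojourn with mean $\tau$ acts on $X_j$ by the kernel $G_{a,b}$. If the other $\alpha_i$ are zero, then $\rho_j\alpha_j/\gamma_j=a/b$.
\end{lemma}
\begin{proof}
Let $f_0>0$ be the probability that a new customer is directed to $j$ before being accepted at another point of $\J_0$. Let $f<1$ be the same probability for a customer who leaves $j$. Both are rational. Then $X_j$ is an $M/M/1$ queue with arrival and service rates
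\[
\frac{\lambda f_0\,\alpha_j}{1-f+f\alpha_j}\qquad\text{and}\qquad\frac{\gamma_j\mu_j(1-f)}{1-f+f\alpha_j}.
\]
Solving first for $\alpha_j$ and then for $\gamma_j$ realizes every pair of sufficiently small positive rational rates. If the other $\alpha_i$ are zero, then $\eta_j=\lambda f_0/(1-f)$, which gives the last claim.
\end{proof}

Let $\varepsilon>0$ and $\{1,2\}\subset W\subset\J$. In this subsection the nodes outside $W$ have $\alpha_j=\gamma_j=0$, and their coordinates are omitted from $X$ and $\xi$. A letter is a control together with a mean holding time. The \emph{basic alphabet} consists of the following letters.
\begin{itemize}
\item For $j=1,2$, four letters act on $X_j$ by the kernels of Theorem \ref{thm:counter}. Here $\rho=\rho_j$, and $\rho_\pm$ are chosen with $|\rho_\pm/\rho_j-1|\le\varepsilon$.
\item For every other $j\in W$, one letter acts on $X_j$ by $G_{\rho_j/2,\,1/2}$, which fixes $g_{\rho_j}$.
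\item The idle letter $\iota$ has $\alpha_j=\gamma_j=0$ at all nodes. Its kernel is $I$, whatever its holding time.
\end{itemize}
The letters of node $j$ are obtained from Lemma \ref{lem:onenode} with the other $\alpha_i$ zero and with one common $\tau$. All these controls satisfy $|\alpha_j-\gamma_j|\le\varepsilon\gamma_j$.

Choose positive rational probabilities $p_\sigma$ which, within each group of four, are proportional to the weights of Theorem \ref{thm:counter}(a). Then the letters of each single node fix $\xi$ on average, and \eqref{eq:average} holds. This can still be arranged after adding a further letter whose kernel fixes $\xi$. We mark the objects of Theorem \ref{thm:counter} for node $j$ by an index $j$ and put
\[
\ee=e_0^1\otimes e_0^2\otimes\bigotimes_{j\in W\setminus\{1,2\}}g_{\rho_j}.
\]

A \emph{two-counter machine} has finitely many labels, among them a first one and the label halt. Every label $\ell\ne$ halt carries one instruction, of the form ``increase counter $j$ and go to $\ell'$'' or ``if counter $j$ is zero go to $\ell'$, otherwise decrease it and go to $\ell''$''. Both counters start at zero. The set of halting machines is complete among the recursively enumerable sets \cite{Minsky}. We may assume that a machine empties both counters before it halts.

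\begin{prop}\label{prop:machine}
Take the basic alphabet, possibly with one further letter which fixes $\xi$, and a nonempty word $v$. From a two-counter machine one can compute a signed program for which, in Proposition \ref{prop:signs}, $h(k)=0$ unless $\sigma(k)$ is the last letter of $v$, and
\[
\Delta=\begin{cases}\frac12\,\kappa^{T+2}\,\ee\,G_v&\text{if the machine halts after $T$ steps,}\\0&\text{if it does not halt.}\end{cases}
\]
\end{prop}
\begin{proof}
Use the labels of the machine together with $\lin$ and $\lout$. Put $B(\lin,\text{first})=\Start_1\Start_2$ and $B(\text{halt},\lout)=G_v$. For an instruction of the first kind put $B(\ell,\ell')=\Inc_j$. For one of the second kind put $B(\ell,\ell')=\Zero_j$ and $B(\ell,\ell'')=\Dec_j$, adding the two if $\ell'=\ell''$. All other blocks are zero. Expand the blocks into words, and pad these on the left with $\iota$ to a common length.

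Suppose that after $t$ steps the machine is at $\ell$ with counter values $i_1,i_2$. By Theorem \ref{thm:counter}(b) and induction,
\[
\xi B^{t+1}(\lin,\ell)=e^1_{i_1}\otimes e^2_{i_2}\otimes\bigotimes_{j\in W\setminus\{1,2\}}g_{\rho_j},
\]
and $\xi B^{t+1}(\lin,\ell')=0$ for $\ell'\neq\ell$. No block leaves $\lout$. So the only possible nonzero term in \eqref{eq:signed} is the one with exponent $T+2$.
\end{proof}

\subsection{Product form}

\subsubsection{Decoupling from the current control}

\begin{prop}\label{prop:rigid}
Let $Z$ be ergodic. In equilibrium, $X$ has distribution $\xi$ and is independent of $u(Y)$ if and only if the environment is matched.
\end{prop}
\begin{proof}
Only necessity needs a proof. Let $\pi$ be the stationary distribution and $Q=(q(z,z'))$ the generator of $Z$. Put $f=\pi/(\xi\otimes\theta)$. Then $0<f\le1/\min_k\theta(k)$, so $f|\log f|$ is bounded and $\log f$ is $\pi$-integrable. Since the rates are bounded, stationarity gives
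\[
\sum_{z\ne z'}\pi(z)q(z,z')\log\frac{f(z')}{f(z)}=0 .
\]
Using $\theta V=0$ and grouping the states by their control, we also get
\[
\sum_{z\ne z'}\pi(z)q(z,z')\Bigl(\frac{f(z')}{f(z)}-1\Bigr)
=\langle(\xi\otimes\theta)Q,f\rangle
=\sum_u\Bigl\langle\xi Q_u,\sum_{k:\,u(k)=u}\theta(k)f(\cdot,k)\Bigr\rangle=0,
\]
because the inner sums are constant by assumption. Now $x-1>\log x$ for $x\neq1$. Hence $f$ does not change along any transition, and $f\equiv1$. It follows that $\xi Q_{u(k)}=0$ for every $k$.

For $u=u(k)$, the quotient $(\xi Q_u)(n)/\xi(n)$ is an affine function of the indicators $1_{[n_j>0]}$. The vanishing of their coefficients means
\[
\gamma_j\eta_j=\lambda r^{(\alpha)}(0,j)+\sum_{i\in\J}\gamma_i\eta_i\,r^{(\alpha)}(i,j),\qquad j\in\J .
\]
These traffic equations have a unique solution, because every node leads to $0$ under $r^{(\alpha)}$. That solution is $(\alpha_j\eta_j)$, so $\gamma=\alpha$.
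\end{proof}

\subsubsection{Independence of the queue lengths}

\begin{theorem}\label{thm:pf}
{\sc [Product form is undecidable]}
Fix a network with $J\geq2$ and let $\varepsilon>0$. From every two-counter machine one can compute an $\varepsilon$-matched environment such that $Z$ is ergodic, every $X_j$ has stationary distribution $g_{\rho_j}$, and in equilibrium:
\begin{enumerate}
\item[(a)] if the machine does not halt, then $X$ has distribution $\xi$ and is independent of the set of working nodes;
\item[(b)] if the machine halts, then $\operatorname{Cov}(X_1,X_2)>0$.
\end{enumerate}
Hence the set of $\varepsilon$-matched environments for which $X$ has stationary distribution $\xi$ is neither decidable nor recursively enumerable. The same holds for the set of those with independent stationary queue lengths.

For $J=1$ it is decidable whether $X$ has stationary distribution $\xi$.
\end{theorem}

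\begin{proof}
Apply Proposition \ref{prop:machine} with $W=\J$, the basic alphabet and $v=\iota$. Give state $k$ the control of the letter $\sigma(k)$ and the mean holding time
\[
\tau_k=\tau\bigl(1+h(k)/2\bigr).
\]
Only idle states have $h(k)\ne0$, so every state has the required sojourn kernel. All letters occur in $K$ by \eqref{eq:unsigned}, so every node exchanges customers with the outside in some state. We have thus defined an $\varepsilon$-matched environment. By Lemma \ref{lem:embedded}, $Z$ is ergodic and
\[
\pi(\cdot,k)=\frac1m\bigl(1+h(k)/2\bigr)x_k .
\]
The normalization follows from \eqref{eq:unsigned}, since $\Delta$ has mass zero.

The set of working nodes is either a single node $j$ or empty. By \eqref{eq:unsigned} and the choice of the $p_\sigma$, the sum of $\pi(\cdot,k)$ over the states in which $j$ works is a multiple of $\xi$. The sum over the idle states is $p_\iota\xi+\Delta/(2m)$. If the machine does not halt, then $\Delta=0$, which proves (a). If it halts, then $X$ has distribution
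\[
\xi+\frac{\kappa^{T+2}}{4m}\,\ee .
\]
Two factors of $\ee$ have mass zero, so all one-dimensional marginals are those of $\xi$. By \eqref{eq:e0}, $e_0^j$ has first moment $-C_j/(1-a_j)^2$. Therefore
\[
\operatorname{Cov}(X_1,X_2)=\frac{\kappa^{T+2}}{4m}\cdot\frac{C_1C_2}{(1-a_1)^2(1-a_2)^2}>0 .
\]
The non-halting machines are not recursively enumerable, which gives the two consequences.

Let $J=1$. Ergodicity is a rational inequality. If it holds, then by \eqref{eq:neuts} the sequence $\theta(I-R)R^n\mathbf1-\xi(n)$ satisfies a linear recurrence of order $|K|+1$. It vanishes identically if and only if its first $|K|+1$ terms do, and Tarski's algorithm decides this.
\end{proof}

Remark: The controls in this proof are drawn independently from a list of $J+7$ controls which does not depend on the machine. The machine influences nothing but the lengths of the pauses during which the whole network stands still.

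\subsection{Ergodicity}

\subsubsection{Saturation of a single node}

Let $Y$ be stationary on the whole time axis. Given $Y$, attach to the pairs $i\ne j$ in $\J_0$ independent Poisson clocks with intensities $q_{u(Y(t))}(i,j)$. When the clock $(i,j)$ rings, a customer moves from $i$ to $j$ if $i=0$ or $n_i>0$. Each such move is an increasing and continuous map on $(\N_0\cup\{\infty\})^{\J}$.

Start the network empty at time $-t$. Its state at time $0$ increases with $t$ to a limit $X^0$. For $j\in\J$, start instead with infinitely many customers at $j$ and none elsewhere, and call the limit $X^j$. Observing at other times turns these limits into stationary processes which follow the clocks. Clearly $X^0\le X^j$. The mean flows in $X^j$ are
\[
F^j(i,l)=\mathbb E\bigl[q_{u(Y(0))}(i,l)\,1_{[i=0\text{ or }X^j_i>0]}\bigr],\qquad i\neq l .
\]
Define the admitted arrival rate, the exit rate, and the drift of the saturated node by
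\[
\bar\lambda=\sum_{l\in\J}F^0(0,l),\qquad \delta_j=\sum_{i\in\J}F^j(i,0),\qquad D_j=\sum_{i\in\J_0\setminus\{j\}}\bigl(F^j(i,j)-F^j(j,i)\bigr).
\]

\begin{theorem}\label{thm:criterion}
{\sc [Ergodicity criterion]}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $Z$ is ergodic.
\item[(b)] $\delta_j>\bar\lambda$ for all $j\in\J$.
\item[(c)] $D_j<0$ for all $j\in\J$.
\end{enumerate}
If node $j$ sends no customers to other nodes, and the other queues together with $Y$ form an ergodic process, then $Z$ is ergodic if and only if $D_j<0$.
\end{theorem}

\begin{proof}
The process $Z$ is ergodic if and only if $X^0$ is almost surely finite. Indeed, a finite $X^0$ provides a stationary distribution, and in the ergodic case $(X^0,Y(0))$ has the limiting distribution. The event $\{X^0_j=\infty\}$ is invariant under time shifts. Since $Y$ together with the clocks is an ergodic stationary process, this event has probability zero or one.

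Let $j\in\J_0$ and $i\in\J\setminus\{j\}$. In the construction of $X^j$, the expected queue length at $i$ is nondecreasing in $t$. Its derivative is the net mean flow into $i$, which converges as $t\to\infty$. Thus
\begin{equation}\label{eq:nonneg}
\sum_{l\in\J_0\setminus\{i\}}\bigl(F^j(l,i)-F^j(i,l)\bigr)\ge0 .
\end{equation}

(a)$\Rightarrow$(b). In equilibrium the total population crosses each level upwards and downwards at equal rates, so $\delta_0=\bar\lambda$. Choose a path $j=i_1,\dots,i_p,0$ through nodes, each step of which has positive rate in some environment state. With positive probability the following three things happen: the process $X^0$ is empty at time $-1$; during $(-1,0]$ exactly the clocks $(i_1,i_2),\dots,(i_{p-1},i_p)$ ring, in this order; and $q_{u(Y(0))}(i_p,0)>0$. On this event $X^0=0$ and $X^j_{i_p}>0$. Together with $X^j\ge X^0$ this gives $\delta_j>\delta_0$.

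(b)$\Rightarrow$(c). The net flows into all nodes add up to $\bar\lambda-\delta_j$. By \eqref{eq:nonneg}, $D_j\le\bar\lambda-\delta_j<0$.

(c)$\Rightarrow$(a). Suppose that $X^0_j=\infty$ almost surely. At every time the process $X^0$ then dominates the initial state used for $X^j$, so $X^j=X^0$. Now \eqref{eq:nonneg}, applied to $X^0$ at node $j$, gives $D_j\geq0$. Hence $D_j<0$ implies $X^0_j<\infty$. This proves (a), and also the last assertion, where the other coordinates of $X^0$ are finite by assumption.
\end{proof}

\subsubsection{Classification of the routing matrices}

A customer of the original network can visit three different nodes if and only if
\begin{equation}\label{eq:three}
r(i,j)\,r(j,l)>0\quad\text{for some distinct }i,j,l\in\J .
\end{equation}
Indeed, on such a route let $l$ be the third different node visited, $j$ the node just before the first visit to $l$, and $i$ the last earlier node different from $j$. The converse follows from irreducibility.

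\begin{theorem}\label{thm:dichotomy}
{\sc [Ergodicity is decidable exactly when no route visits three nodes]}
Fix a network and consider the set of environments for which $Z$ is ergodic.
\begin{enumerate}
\item[(a)] If \eqref{eq:three} fails, this set is decidable.
\item[(b)] If \eqref{eq:three} holds, this set is complete among the recursively enumerable sets. In particular it is undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A path of $r$ inside $\J$ visits at most two different nodes. So for distinct nodes, $q_u(i,j)>0$ implies $r(i,j)>0$, and in that case $i$ can receive customers only from $0$ and $j$. When $j$ is saturated, such a node $i$ is therefore a single $M/M/1$ queue modulated by $Y$. Either this queue is not ergodic and $X^j_i=\infty$, or $(X^j_i,Y(0))$ has the distribution \eqref{eq:neuts}. A rational inequality tells us which case holds. The drift $D_j$ is a rational affine combination of the probabilities $\mathbb P(X^j_i=0,Y(0)=k)$ for these $i$. So Tarski's algorithm decides condition (c) of Theorem \ref{thm:criterion}.

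(b) The number $\delta_j$ is the increasing limit of the exit rates obtained by starting at time $-t$, $t\in\N$. Each of these can be computed to any precision by uniformization. By condition (b) of Theorem \ref{thm:criterion}, the set is recursively enumerable. It remains to reduce the halting problem to it. Number the nodes so that $r(1,2)r(2,3)>0$, and use Section \ref{sect:machine} with $W=\J\setminus\{3\}$.

\emph{Step 1: making the perturbation visible at node 2.} Let $\sigma_0$ be the letter of node $2$ with kernel $G_{a,b}$, where $a=a_2$ and $b=a_2/\rho_-$. Add a letter $\chi$ with $\alpha_j=\gamma_j=1$ for $j=1,2$, with $\alpha_j=\gamma_j=0$ at the other nodes, and with a small rational mean holding time $s$. Its kernel $G_\chi=I+sQ_\chi+O(s^2)$ fixes $\xi$.

By Lemma \ref{lem:kernels}(a), $G_{\sigma_0}$ maps the function $1_{[n_2=0]}$ to $(1-a)b^{n_2}$. Furthermore
\[
Q_\chi b^{n_2}=q_\chi(1,2)\,(b-1)\,1_{[n_1>0]}\,b^{n_2}+\text{a bounded function of }n_2,
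\]
with $q_\chi(1,2)>0$. The measure $\ee$ annihilates all bounded functions which do not depend on $n_1$. Using \eqref{eq:e0} at $z=0$ for node $1$ and at $z=b$ for node $2$, we find
\begin{equation}\label{eq:readout}
\langle\ee\,G_\chi G_{\sigma_0},1_{[n_2=0]}\rangle=s\,q_\chi(1,2)\,C_1C_2\,\frac{(1-a)(1-b)^2}{(1-ab)^2}+O(s^2).
\end{equation}
Fix $s$ so that this is positive. The choice does not depend on the machine. Apply Proposition \ref{prop:machine} with $v=\chi\sigma_0$.

\emph{Step 2: attaching node 3.} Split every state $k$ with $\sigma(k)=\sigma_0$ into an open and a closed copy. On entering $k$, the open copy is chosen with probability $(1+h(k))/2$. Copies of probability zero are dropped. The closed copy keeps its control.

In the open copy put $\alpha_3=1/2$ and $\gamma_3=0$, and readjust $\alpha_2,\gamma_2$ so that the kernel on $X_2$ is still $G_{a,b}$. By Lemma \ref{lem:onenode} this is possible if $\tau$ was chosen large enough. In an open state, node $3$ receives customers at rate
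\[
\omega(n)=\omega_0+\omega_1\,1_{[n_2>0]}
\]
with rational $\omega_0\ge0$ and $\omega_1>0$. In the idle states put $\gamma_3=1$ and use a mean holding time $\tau_\iota$, to be chosen below. No node accepts customers in these states, so those served at node $3$ leave the network. All other states keep the control and holding time of their letter.

This defines an environment. Node $3$ sends no customers to other nodes, and the sojourn kernels on the coordinates in $W$ are unchanged. By Lemma \ref{lem:embedded}, the queues in $W$ together with $Y$ are ergodic. Their stationary distribution is $\tau_kx_k/N$, split between the copies in the stated proportions, where $N$ is the normalizing constant. So $Z$ is ergodic if and only if $D_3<0$.

\emph{Step 3: the drift.} The number $\bar\omega=\langle\xi G_{\sigma_0},\omega\rangle$ is positive, and it is rational by \eqref{eq:geo}. Since $h$ vanishes outside the states with letter $\sigma_0$, \eqref{eq:unsigned} gives
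\begin{align*}
ND_3&=\tau\sum_{k:\,\sigma(k)=\sigma_0}\frac{1+h(k)}2\,\langle x_k,\omega\rangle-\tau_\iota\,m\,p_\iota\,\mu_3\\
&=m\Bigl(\frac{\tau p_{\sigma_0}\bar\omega}2-\tau_\iota p_\iota\mu_3\Bigr)+\frac\tau2\,\langle\Delta,\omega\rangle .
\end{align*}
Choose the rational number $\tau_\iota>0$ so that the bracket vanishes. As $\Delta$ has mass zero,
\begin{equation}\label{eq:drift}
ND_3=-\frac{\tau\omega_1}2\,\langle\Delta,1_{[n_2=0]}\rangle .
\end{equation}
By Proposition \ref{prop:machine} and \eqref{eq:readout}, this is negative if the machine halts and zero otherwise. So $Z$ is ergodic exactly when the machine halts.
\end{proof}

The controls at node $3$ in this proof are far from matched. In a suitable tandem this can be avoided.

\begin{cor}\label{cor:tandem}
{\sc [Almost invariant utilizations]}
For every $\varepsilon>0$ there is an ergodic tandem $0\to1\to2\to3\to0$ for which ergodicity of $Z$ is undecidable among the $\varepsilon$-matched environments. This holds even if, in all states, $\alpha_3=\gamma_3$ and every working node has utilization below one.
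\end{cor}

\begin{proof}
Take $\lambda=1$ and $\mu_1=\mu_2=2$, so that $\rho_2=1/2$. Carry out Step 1 above, which does not involve $\mu_3$. Split the states as in Step 2. In the open copies put $\alpha_3=\gamma_3=1$ and leave $\alpha_2,\gamma_2$ unchanged. In all other states put $\alpha_3=\gamma_3=0$. The last node of a tandem does not affect the others, so the kernels on $(X_1,X_2)$ are as before. Now
\[
\omega(n)=(1-\alpha_2)\lambda+\gamma_2\mu_2\,1_{[n_2>0]},\qquad\text{where }\alpha_2\lambda=\rho_-\gamma_2\mu_2 .
\]
The function $t\mapsto(g_tG_{a,b})(0)=(1-a)(1-t)/(1-bt)$ is strictly decreasing on $(0,1)$ and equals $1-\rho_-$ at $t=\rho_-=a/b$. So under $\xi G_{\sigma_0}$ the probability of $n_2>0$ exceeds $\rho_-$, and $\bar\omega>\lambda$.

Put $\mu_3=\bar\omega$. This does not depend on the machine, and $\rho_3<1$. The drift of node $3$ satisfies
\[
ND_3=\frac{\tau\,m\,p_{\sigma_0}}2\,(\bar\omega-\mu_3)+\frac\tau2\,\langle\Delta,\omega-\mu_3\rangle,
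\]
which is \eqref{eq:drift} again.
\end{proof}

\end{document}
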